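\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\supp}{supp}

\title{Identification of Butterfly Factorizations\\ by Commuting Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A butterfly factorization expresses a matrix of size $N=2^J$ as a product
$Z=X^{(1)}\cdots X^{(J)}$ whose factors have the sparsity patterns of the fast
Fourier transform. Zheng, Riccietti and Gribonval proved that nondegenerate
factors are determined by $Z$ up to diagonal scalings, and that a hierarchical
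algorithm recovers them whatever the order in which it splits the product. We
give a self-contained proof of their full theorem in about one page. A block
examined by the algorithm has the form $P(AB)Q$, where $P$ and $Q$ are
coordinate projections, $P$ commutes with $A$, $Q$ commutes with $B$, and $PQ$
has a single nonzero entry. The block is therefore a column of $A$ times a row
of $B$. This identity describes all runs of the algorithm: each run returns the
true factors up to scaling, and each exact factorization is returned by some
run. Uniqueness follows at once.
\end{abstract}

\section{Introduction}

The butterfly identification problem asks to retrieve complex matrices
$X^{(1)},\dots,X^{(J)}$ of size $N=2^J$ from their product
\begin{equation}\label{eq:problem}
Z=X^{(1)}\cdots X^{(J)},\qquad
\supp X^{(t)}\subseteq
I_{2^{t-1}}\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes I_{2^{J-t}} .
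\end{equation}
The Hadamard matrix has this form, and so does the discrete Fourier matrix after
a permutation of its columns. Once the factors are known, $Z$ can be applied to
a vector in $\mathcal O(N\log N)$ operations.

Inserting $DD^{-1}$ between two factors, with $D$ diagonal and invertible,
changes neither $Z$ nor the supports. The main theorem of Zheng, Riccietti and
Gribonval \cite[Theorem 3.10]{ZRG}, restated as Theorem~\ref{thm:main} below,
says that there is no other ambiguity when the factors have no zero column or
row on a side where they meet another factor. It also says that recursive
rank-one approximation finds the factors, along any bracketing of the product.

The original proof first characterizes identifiability of two factors with
fixed supports, through a lifting procedure. It computes the supports of the
partial products and shows that the associated rank-one supports are disjoint.
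It then invokes an optimality theorem from \cite{LRG}, follows the algorithm
through its tree in breadth-first order, and finally checks that any competing
factorization inherits the hypotheses.

Two observations make these steps unnecessary. First, the factor $X^{(t)}$ can
only alter the $t$-th binary digit of an index, so it commutes with every
diagonal matrix that ignores this digit. This evaluates, in one line, each block
that the algorithm approximates. Second, the algorithm is free to choose among
minimizers, and \emph{every} exact factorization results from some such choice.
Recovery for all choices therefore already implies uniqueness.

\subsection{Related work}

\paragraph{Hierarchical factorization.}
The theorem and the algorithm are due to \cite{ZRG} and its companion paper
\cite{LZRG22}, which build on the hierarchical method of \cite{LMG} and the
two-factor procedure of \cite{LRG}. The proof in \cite{ZRG} is the closest to
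ours, and the only earlier proof of the full statement that we know. We keep its
plan of following the splits and propagating the absence of zero rows and
columns. Section~\ref{sec:relation} compares the two proofs. Later work obtains
quasi-optimal approximations of arbitrary matrices, by adding orthonormalization
steps \cite{LZRG24} or by using a recursive format \cite{PBCHM}. Those
guarantees bound the error on the product, whereas the question here concerns
the individual factors.

\paragraph{Rank-one blocks.}
Indexing the stages of a fast transform by binary digits is classical
\cite{CT}. The low rank of the relevant blocks is also well known, as the
complementary low-rank property \cite{LYMHY}. The identity of
Lemma~\ref{lem:block} is thus not new as a statement: for the full product it is
derived from support computations in \cite[Section 3.6]{ZRG}, and for two
factors it is the entrywise formula behind the projection onto Monarch matrices
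\cite{Monarch}. What we contribute is its derivation by commutation, and its
direct use in place of a two-factor theory.

\paragraph{Identifiability from path products.}
Each entry of $Z$ is the product of the weights along one path of the butterfly
graph. The uniqueness half of the theorem is therefore a relative of a result of
Stock and Gribonval \cite[Theorem 1]{SG}, by which path products and signs
determine the admissible real parameters of a network up to positive rescalings;
see also \cite{BMB}. That result does not address the hierarchical algorithm,
and we do not use it.

\subsection{Summary}

The proof has three steps and relies on no external result.
\begin{enumerate}
\item Each block examined by the algorithm is a column times a row
(Lemma~\ref{lem:block}). In particular, multiplying factors creates no zero
column or row (Corollary~\ref{cor:nonzero}).
\item Every run of the algorithm returns the true factors up to scaling
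(Section~\ref{sec:recovery}).
\item Every exact factorization is returned by some run
(Section~\ref{sec:unique}).
\end{enumerate}
Section~\ref{sec:two} treats a single split. Section~\ref{sec:hier} presents the
algorithm, the theorem and its proof, and Section~\ref{sec:conclusion} discusses
the reach of the argument.

\paragraph{Notations.}
Unless a size is indicated, matrices are complex and $N\times N$. An index
$i\in\{0,\dots,N-1\}$ is identified with its binary expansion $(i_1,\dots,i_J)$,
most significant digit first. We write $e_k$ for the $k$-th canonical vector,
$\odot$ for the entrywise product, and ${}^\top$ for transposition without
conjugation. The identity and all-ones matrices of size $n$ are $I_n$ and $U_n$.
A binary matrix is identified with its support. For $1\le p\le q\le J$, let
\[
W^{(p:q)}:=I_{2^{p-1}}\otimes U_{2^{q-p+1}}\otimes I_{2^{J-q}} .
\]
By definition of the Kronecker product,
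\begin{equation}\label{eq:digits}
W^{(p:q)}_{ij}=1
\iff \text{$i$ and $j$ agree outside the positions $p,\dots,q$.}
\end{equation}
A \emph{chain} on $\{p,\dots,q\}$ is a tuple $(X^{(p)},\dots,X^{(q)})$ such that
$\supp X^{(t)}\subseteq W^{(t:t)}$ for each $t$, which is the constraint in
\eqref{eq:problem}. Its product is $X^{(p:q)}:=X^{(p)}\cdots X^{(q)}$.

\section{Rank-one blocks in a two-layer split}\label{sec:two}

Fix $1\le p\le\ell<q\le J$. To split a product between positions $\ell$ and
$\ell+1$, the algorithm uses the $N$ binary masks
\begin{equation}\label{eq:masks}
S_k:=\bigl(W^{(p:\ell)}e_k\bigr)\bigl(e_k^\top W^{(\ell+1:q)}\bigr),
\qquad 0\le k<N .
\end{equation}

\begin{lemma}\label{lem:block}
Given a chain on $\{p,\dots,q\}$, let $A:=X^{(p:\ell)}$ and
$B:=X^{(\ell+1:q)}$. Then, for every $k$,
\begin{equation}\label{eq:block}
(AB)\odot S_k=(Ae_k)(e_k^\top B).
\end{equation}
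\end{lemma}

\begin{proof}
Let $P$ be the diagonal binary matrix with $P_{ii}=1$ exactly when $i$ agrees
with $k$ outside the positions $p,\dots,\ell$. Define $Q$ likewise with the
positions $\ell+1,\dots,q$. By \eqref{eq:digits}, $(S_k)_{ij}=P_{ii}Q_{jj}$. The
two sets of positions are disjoint, so $k$ is the only index selected by both
$P$ and $Q$, that is, $PQ=e_ke_k^\top$.

If $p\le t\le\ell$ and $X^{(t)}_{ij}\ne0$, then $i$ and $j$ differ at most in
position $t$, so $P_{ii}=P_{jj}$. Hence $P$ commutes with each of these
$X^{(t)}$, and thus with $A$. In the same way $Q$ commutes with $B$. Therefore
\[
(AB)\odot S_k=PABQ=APQB=Ae_ke_k^\top B. \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:nonzero}
If no factor of a chain has a zero column, then its product has no zero column.
The same holds for rows.
\end{corollary}

\begin{proof}
By induction on the length, it suffices to pass from $A$ and $B$, as in
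Lemma~\ref{lem:block}, to $AB$. By \eqref{eq:block}, $A_{ik}B_{kj}\ne0$ implies
$(AB)_{ij}\ne0$. For columns, given $j$, choose $k$ with $B_{kj}\ne0$ and then
$i$ with $A_{ik}\ne0$. For rows, given $i$, choose $k$ and then $j$.
\end{proof}

\section{Hierarchical recovery and uniqueness of the factors}\label{sec:hier}

\subsection{The hierarchical algorithm}

A \emph{factor-bracketing tree} of $\{p,\dots,q\}$ is a single leaf if $p=q$. If
$p<q$, it consists of a splitting index $\ell$ with $p\le\ell<q$, a left subtree
which is a factor-bracketing tree of $\{p,\dots,\ell\}$, and a right subtree
which is one of $\{\ell+1,\dots,q\}$. The following procedure is
\cite[Algorithms 3.1--3.3]{ZRG}, written as a single recursion.

\begin{algo}[$\textsc{Hierarchical}(M,\mathcal T)$]\label{algo}
The inputs are a matrix $M$ and a factor-bracketing tree $\mathcal T$ of
$\{p,\dots,q\}$.
\begin{enumerate}
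\item If $p=q$, return $M$. Otherwise, let $\ell$ be the splitting index of
$\mathcal T$, and let $S_k$ be the masks \eqref{eq:masks}.
\item For each $k$, choose a pair $(x_k,y_k)$ minimizing
$\|M\odot S_k-xy^\top\|_F$ over all $x,y\in\mathbb C^N$ with
$\supp(xy^\top)\subseteq S_k$.
\item Form the matrix $L$ with columns $x_k$ and the matrix $R$ with rows
$y_k^\top$.
\item Call the procedure on $L$ with the left subtree and on $R$ with the right
subtree. Return the concatenation of the two outputs.
\end{enumerate}
\end{algo}

The minimizers in step 2 are not unique. A \emph{run} is an execution with an
arbitrary choice of minimizers in each call. A statement about all runs covers
every implementation of this step, for instance by truncated singular value
decompositions.

\subsection{Uniqueness and recovery theorem}

\begin{definition}
A chain $(X^{(p)},\dots,X^{(q)})$ is \emph{nondegenerate} if, for $p\le t<q$,
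the factor $X^{(t)}$ has no zero column and $X^{(t+1)}$ has no zero row. A tuple
$(Y^{(p)},\dots,Y^{(q)})$ is \emph{equivalent} to the chain if there are
invertible diagonal matrices $D^{(p-1)},\dots,D^{(q)}$, with
$D^{(p-1)}=D^{(q)}=I_N$, such that
\begin{equation}\label{eq:equiv}
Y^{(t)}=\bigl(D^{(t-1)}\bigr)^{-1}X^{(t)}D^{(t)},\qquad p\le t\le q .
\end{equation}
\end{definition}

\begin{theorem}[{\cite[Theorem 3.10]{ZRG}}]\label{thm:main}
Let $\mathcal X=(X^{(1)},\dots,X^{(J)})$ be a nondegenerate chain with product
$Z$.
\begin{enumerate}
\item[(a)] For every factor-bracketing tree $\mathcal T$ of $\{1,\dots,J\}$,
every run of Algorithm~\ref{algo} on $(Z,\mathcal T)$ returns a tuple equivalent
to $\mathcal X$.
\item[(b)] Every chain on $\{1,\dots,J\}$ with product $Z$ is equivalent to
$\mathcal X$.
\end{enumerate}
\end{theorem}

The factors may be singular and may have zero entries inside their allowed
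supports. In (b), the competing chain is not assumed to be nondegenerate.

\subsection{Proof of Theorem~\ref{thm:main}}

Consider a call with $p<q$ whose input $M$ is the product of a chain on
$\{p,\dots,q\}$, and write $M=AB$ as in Lemma~\ref{lem:block}. By that lemma,
$M\odot S_k$ is itself an outer product, and it is supported in $S_k$. The
minimum in step 2 is therefore zero, and
\begin{equation}\label{eq:choices}
(x_k,y_k)\text{ is a valid choice in step 2}
\iff x_ky_k^\top=(Ae_k)(e_k^\top B).
\end{equation}
Each direction of this equivalence gives one part of the theorem.

\subsubsection{Every run recovers the factors}\label{sec:recovery}

We prove (a) for nondegenerate chains on any interval $\{p,\dots,q\}$, by
induction on $q-p$. If $p=q$, the algorithm returns the only factor.

Let $p<q$. By Corollary~\ref{cor:nonzero}, all columns $Ae_k$ and all rows
$e_k^\top B$ are nonzero. A nonzero outer product determines its two vectors up
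to reciprocal scalars, so \eqref{eq:choices} gives $x_k=d_kAe_k$ and
$y_k^\top=d_k^{-1}e_k^\top B$ for some $d_k\ne0$. With
$D:=\operatorname{diag}(d_k)$, this reads $L=AD$ and $R=D^{-1}B$. Thus $L$ and
$R$ are the products of
\[
\bigl(X^{(p)},\dots,X^{(\ell-1)},X^{(\ell)}D\bigr)
\qquad\text{and}\qquad
\bigl(D^{-1}X^{(\ell+1)},X^{(\ell+2)},\dots,X^{(q)}\bigr).
\]
Both tuples are nondegenerate chains, because multiplication by $D^{\pm1}$
preserves supports. By induction, the two recursive calls return tuples
equivalent to them, through inner scalings $D^{(p)},\dots,D^{(\ell-1)}$ and
$D^{(\ell+1)},\dots,D^{(q-1)}$ respectively. With $D^{(\ell)}:=D$, the
concatenated output satisfies \eqref{eq:equiv}. This proves (a).

\subsubsection{Every factorization is returned by some run}\label{sec:unique}

For any tree, any chain, nondegenerate or not, is the output of some run on its
own product. Indeed, \eqref{eq:choices} allows the choice $L=A$, $R=B$. These are
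again products of chains, so the same choice is available in the recursive
calls, down to the leaves, which return the factors themselves.

In particular, any chain with product $Z$ is the output of a run on $Z$. By (a),
it is equivalent to $\mathcal X$. This proves (b). \qed

\subsection{Relation with the original proof}\label{sec:relation}

The table lists the ingredients of the proof in \cite{ZRG}, with the numbering
of that paper, and what becomes of each.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.46\textwidth}p{0.46\textwidth}}
\hline
In \cite{ZRG} & Here\\
\hline
Supports of partial products and disjointness of the masks (Lemmas 3.4 and 3.13,
Appendices D and F)
& Replaced by $PABQ=APQB$. Commutation passes to products automatically.\\
Two-factor identifiability by lifting (Section 2, Lemma 3.15, Proposition 3.17,
Appendices A--C)
& Not needed. Only the uniqueness of a single outer product is kept.\\
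Optimality of the two-factor procedure (Theorem 3.14, from \cite{LRG})
& Not needed. Each block is fitted exactly.\\
Propagation of nonzero rows and columns (Lemma 3.16, Appendix G)
& Kept, as Corollary~\ref{cor:nonzero}.\\
Breadth-first induction carrying the scalings of all visited nodes
(Section 3.5.1)
& Induction on the length. The new scaling is absorbed into the two adjacent
factors.\\
Nondegeneracy of competing factorizations (Section 3.5.2)
& Not needed. A competing factorization is the output of a run.\\
\hline
\end{tabular}
\end{center}

The lifting theory of \cite{ZRG} and the optimality theorem of \cite{LRG} also
apply to other supports, and the latter to inexact data. We do not reprove them,
since Theorem~\ref{thm:main} does not depend on them.

\section{Conclusion}\label{sec:conclusion}

One commutation identity describes exactly the choices open to the hierarchical
algorithm on a butterfly product. Read in one direction, this description gives
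recovery along every tree. Read in the other, it turns recovery into uniqueness.
We end with two comments on its scope.

\paragraph{Other radices.}
The proof never uses that a digit takes two values. If the $t$-th digit takes
$n_t$ values, it applies unchanged to $N=n_1\cdots n_J$ and
$W^{(p:q)}=I_{n_1\cdots n_{p-1}}\otimes U_{n_p\cdots n_q}\otimes
I_{n_{q+1}\cdots n_J}$. The case $J=2$, $n_1=n_2$ is that of square Monarch
matrices \cite{Monarch}.

\paragraph{Inexact data.}
Like the theorem, the argument concerns exact products. Under noise the minimum
in step 2 is generally positive, and \eqref{eq:choices} no longer applies. For
error bounds in that setting we refer to \cite{LZRG24,PBCHM}.

\end{document}
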